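# Frequency-limited Cumulative $\mathcal H_2$-Model Order Reduction with an Inexact Matrix Logarithm

Claude

*Autonomous unpublished manuscript*

**Summary.** The frequency-limited cumulative reduction algorithm (FLCURE) of Zulfiqar, Sreeram, and Du has a monotonically decaying error for all interpolation data. It needs a matrix logarithm $\mathscr F(A)$, which must be approximated in large problems. We determine the effect of this approximation when the band is bounded and all other operations are exact. For arbitrary tangential data, the exact algorithm converges for every system if and only if every fixed nonzero perturbation, represented as a stable error system, makes it diverge.

For block data added two points at a time, and minimal systems with simple poles, we find the exponent $\alpha$ with which the best attainable error scales as $\delta^\alpha$, where $\delta$ is the error in the logarithm. No sequence of points fixed in advance guarantees a common exponent above $1/2$. Geometrically convergent sequences guarantee no common positive exponent. We construct points depending only on the band, and a stopping rule independent of the system, that attain the exponent $\frac12+\min\operatorname{Re}\operatorname{spec}\mathscr F(A)>\frac12$ for every stable system. The resulting models also converge on the whole frequency axis as $\delta\to0$.

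**Keywords:** $\mathcal H_2$-norm, attainable accuracy, limited frequency interval, matrix logarithm, pseudo-optimal

## 1. Introduction

Model order reduction (MOR) replaces a large dynamical model with a reduced-order model (ROM) that is cheaper to simulate. Often the ROM only has to be accurate in a band of frequencies. Frequency-limited balanced truncation [7] serves this purpose through Gramians that are integrated over the band. The integration introduces a matrix logarithm $\mathscr F(A)$ of the state matrix. In large problems, it is approximated by Krylov subspace methods [3] or by alternating direction implicit (ADI) iterations [16].

Pseudo-optimal methods take a different route: they prescribe the poles of the ROM and optimize the residues [15]. The cumulative reduction scheme CURE [10] adds the poles in steps. Zulfiqar, Sreeram, and Du extended these two ideas to a limited band in [17] and [18]. Their algorithm FLCURE [18] produces stable ROMs whose in-band error never increases, whatever the interpolation data, and it selects the order by watching the norm of the ROM rise. The guarantee is proved for the exact logarithm, while the large-scale implementation suggested in [18] uses an approximate one. This raises the question of how much of the guarantee survives, and whether the interpolation data still do not matter.

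Inexactness has been studied for related algorithms. Inexact linear solves are analyzed in [2] for interpolatory MOR and in [9] for rational Krylov and ADI methods, where the tolerances can even be relaxed as the iteration proceeds. To our knowledge, the effect of the logarithm on pseudo-optimal reduction has not been analyzed.

The closest results come from approximation theory. With one repeated real point, FLCURE is a least squares problem of Fourier extension type. Adcock, Huybrechs, and Martín-Vaquero [1] show that the continuous Fourier extension is exponentially ill-conditioned, and that its regularized form reaches about the square root of the machine precision. Fractional powers of the noise level also arise from truncation in analytic extrapolation [5]. A conflict between geometric convergence and stability is proved for equispaced samples in [11]. These works concern a fixed approximation family or fixed samples. In FLCURE the poles are free, so one can ask for the best choice among all pole sequences.

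In this paper, we first show that convergence of exact FLCURE is equivalent to divergence of inexact FLCURE (Theorem 1). The remaining results assume block data with two points per step. We estimate the propagated error from both sides with absolute constants (Theorem 2), and compute the exponent of the attainable accuracy for simple poles (Theorem 3). For points that do not depend on the system, we prove a barrier at the exponent $1/2$, which drops to $0$ under geometric convergence (Theorem 4). Finally, we construct points that give each individual system an exponent above $1/2$ (Theorem 5). With the exact logarithm, they can be tuned to converge faster than any prescribed subgeometric rate. Two closed-form examples illustrate the results.

## 2. Preliminaries

A *system* is a $p\times m$ transfer function $H(s)=C(sI-A)^{-1}B$ with real matrices and $A$ Hurwitz. The band is
$$\Omega=[-\omega_2,-\omega_1]\cup[\omega_1,\omega_2],\qquad 0\le\omega_1<\omega_2<\infty .$$
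We write
$$\langle F,G\rangle_\Omega=\frac1{2\pi}\int_\Omega \operatorname{tr}\big(F(j\nu)G(j\nu)^*\big)\,d\nu,\qquad \mathscr F(z)=\frac1{2\pi}\int_\Omega\frac{d\nu}{j\nu-z}.$$
The associated norm $\|\cdot\|_\Omega$ is the frequency-limited $\mathcal H_2$-norm. The subscript $\mathbb R$ denotes integration over all frequencies, $\|\cdot\|_2$ is the spectral norm, and $\mathbb C_\pm$ are the open right and left half-planes. Positive constants $c,c'$ may change from line to line.

### 2.1 FLCURE [18]

We treat the $V$-type algorithm. The $W$-type follows by transposition.

After step $i$, the interpolation data form a real observable pair $(S_i,L_i)$. The eigenvalues of $S_i$ are the interpolation points and lie in $\mathbb C_+$. The matrix $S_i$ is block upper triangular with leading block $S_{i-1}$, and $L_i$ extends $L_{i-1}$. Define $V_i$, $X_i$, and $Q_{i,\Omega}$ by
$$AV_i-V_iS_i=BL_i,\qquad X_i(s)=-(sI+S_i^T)^{-1}L_i^T,\qquad Q_{i,\Omega}=\frac1{2\pi}\int_\Omega X_iX_i^*\,d\nu .$$
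The ROM is
$$H_i=C\big(\mathscr F(A)V_i+V_i\mathscr F(-S_i)\big)Q_{i,\Omega}^{-1}X_i,\qquad H_0=0. \tag{1}$$
This formula does not require $V_i$ to have full rank, so it makes sense for every $i$.

Put $X(s)=(sI-A)^{-1}B$. On the imaginary axis, the Sylvester equation gives $XX_i^*=(j\nu I-A)^{-1}V_i+V_i(S_i-j\nu I)^{-1}$. Hence
$$\frac1{2\pi}\int_{\mathbb R}XX_i^*\,d\nu=V_i,\qquad \frac1{2\pi}\int_\Omega XX_i^*\,d\nu=\mathscr F(A)V_i+V_i\mathscr F(-S_i). \tag{2}$$
Thus $H_i$ is the $\langle\cdot,\cdot\rangle_\Omega$-orthogonal projection of $H$ onto
$$\mathcal M_i=\{KX_i:\ K\text{ a complex matrix with }p\text{ rows}\}.$$
These spaces are nested, which explains the monotonic decay. We call the data *convergent* if $\|H-H_i\|_\Omega\to0$ for every system $H$.

### 2.2 Errors in the Logarithm

For a system $Z$, called the *error system*, define the inexact ROM by
$$\tilde H_i=H_i+E_i(Z),\qquad E_i(Z)=\Big(\frac1{2\pi}\int_{\mathbb R}ZX_i^*\,d\nu\Big)Q_{i,\Omega}^{-1}X_i .$$
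By (2), this covers the following implementations.

- **(E1)** The matrix $\mathscr F(A)$ in (1) is replaced by $\mathscr F(A)+\Delta$, with $\Delta$ real. Then $Z=C\Delta(sI-A)^{-1}B$.
- **(E2)** The second integral in (2) is computed from its Sylvester equation, as in [17], with $\mathscr F(A)B+\Delta_B$ in place of $\mathscr F(A)B$. Then $Z=C(sI-A)^{-1}\Delta_B$.
- **(E3)** The columns of $\mathscr F(A)V_i$ produced in the first $k$ steps carry an error $\Delta_k$, and all later columns are exact. Then $Z=C\Delta_kQ_k^{-1}X_k$, because $Q_i=\frac1{2\pi}\int_{\mathbb R}X_iX_i^*\,d\nu$ is block diagonal in FLCURE [18].

For $G\in\mathcal M_i$ we have $\langle G,E_i(Z)\rangle_\Omega=\langle G,Z\rangle_{\mathbb R}$. Therefore
$$\|H-\tilde H_i\|_\Omega^2=\|H-H_i\|_\Omega^2+\|E_i(Z)\|_\Omega^2,\qquad \|E_i(Z)\|_\Omega=\max_{0\ne G\in\mathcal M_i}\frac{|\langle G,Z\rangle_{\mathbb R}|}{\|G\|_\Omega}. \tag{3}$$
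The first term of the sum is nonincreasing in $i$, and the second is nondecreasing.

### 2.3 Cauchy Integrals and the Green Function

Let $\mathcal K$ consist of the functions analytic in $\mathbb C\setminus j\Omega$ whose restrictions to $\mathbb C_\pm$ lie in the Hardy spaces $\mathcal H_2(\mathbb C_\pm)$. Matrix functions are treated entrywise. Denote the boundary values from $\mathbb C_\pm$ by $F_\pm$, and the jump by $[F]=F_+-F_-$.

The orthogonal decomposition $L^2=\mathcal H_2(\mathbb C_+)\oplus\mathcal H_2(\mathbb C_-)$ shows that every $v\in L^2(\Omega)$ is the jump of exactly one $F\in\mathcal K$, namely
$$F(z)=\frac1{2\pi}\int_\Omega\frac{v(\nu)}{z-j\nu}\,d\nu. \tag{4}$$
It also shows that, for $G\in\mathcal H_2(\mathbb C_+)$,
$$\|F_+\|_{\mathbb R}^2+\|F_-\|_{\mathbb R}^2=\|F_++F_-\|_{\mathbb R}^2=\|[F]\|_\Omega^2,\qquad \langle F_+,G\rangle_{\mathbb R}=\langle[F],G\rangle_\Omega. \tag{5}$$

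Let $\mathcal D=(\mathbb C\cup\{\infty\})\setminus j\Omega$. Bounded analytic functions on $\mathcal D$ multiply $\mathcal K$ into itself, and belong to $\mathcal K$ if they vanish at infinity.

Suppose that $\phi$ is a bounded scalar analytic function on $\mathbb C_+$ with $\phi(\bar z)=\overline{\phi(z)}$. For $Z=C_Z(sI-A_Z)^{-1}B_Z$, where $C_Z$ may be complex, and $F\in\mathcal H_2(\mathbb C_+)$, we have
$$\langle\phi F,Z\rangle_{\mathbb R}=\big\langle F,\ C_Z\,\phi(-A_Z)(sI-A_Z)^{-1}B_Z\big\rangle_{\mathbb R}. \tag{6}$$
Indeed, $(\phi(s)I-\phi(-A_Z^T))(sI+A_Z^T)^{-1}$ lies in $\mathcal H_2(\mathbb C_+)$, and a product of two functions in this space has integral zero.

Let $g(z,\mu)$ be the Green function of $\mathcal D$, normalized so that $g(z,\mu)+\ln|z-\mu|$ is bounded near $\mu$, and extended by zero to $j\Omega$. We use standard potential theory as in [12]. The following lemma collects classical tools. Its second part is a Bernstein–Walsh inequality [14], and its third part is the construction behind Faber rational functions [13].

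**Lemma 1.** *Let $\mu_1,\dots,\mu_{2k}\in\mathbb C_-$ be a list closed under conjugation, and let $U=\sum_l g(\cdot,\mu_l)$. Then the following statements hold.*

1. *There is an analytic function $b$ on $\mathcal D$ with $|b|=e^{-U}$ and $b(\bar z)=\overline{b(z)}$.*
2. *If $G$ is strictly proper and $G\prod_l(s-\mu_l)$ is a polynomial, then $bG\in\mathcal K$ and*
$$\|[bG]\|_\Omega\le2\|G\|_\Omega,\qquad \|G\|_{\mathbb R}\le\sqrt2\,\exp\big(\sup\nolimits_{j\mathbb R}U\big)\|G\|_\Omega .$$
3. *Let $f=F/b$, where $F$ belongs to $\mathcal K$ or is a strictly proper rational function with poles in $\mathbb C_-$. Let $R$ be the sum of the principal parts of $f$. Then $f-R\in\mathcal K$ and $\|R\|_\Omega^2\le\|f_+\|_\Omega^2+\|f_-\|_\Omega^2$.*

*Proof.*

1. We need the periods of the harmonic conjugate of $U$ to lie in $2\pi\mathbb Z$. This holds around each $\mu_l$, which settles the case $\omega_1=0$. If $\omega_1>0$, the period around the upper slit is $\pm2\pi\sum_l\chi(\mu_l)$, where $\chi$ is the harmonic measure of that slit. Since $\chi(z)+\chi(\bar z)=1$, the sum equals $k$. Finally, $\overline{b(\bar z)}$ has the same modulus as $b$, so multiplication by a unimodular constant gives the symmetry.

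2. The function $bG$ is bounded and analytic on $\mathcal D$ and vanishes at infinity. The first inequality holds because $|b_\pm|=1$ on the band. Then (5) gives $2\|e^{-U}G\|_{\mathbb R}^2\le4\|G\|_\Omega^2$, which implies the second.

3. The function $F_1=f-R$ has no poles, and $1/b$ is bounded away from the $\mu_l$. Hence $F_1\in\mathcal K$, with $[F_1]=f_+-f_-$. On the band, $2R=(f_++f_-)-(F_{1,+}+F_{1,-})$. By (5) and the parallelogram law,
$$2\|R\|_\Omega\le\|f_++f_-\|_\Omega+\|f_+-f_-\|_\Omega\le2\big(\|f_+\|_\Omega^2+\|f_-\|_\Omega^2\big)^{1/2}.\qquad\blacksquare$$

## 3. Properties of Inexact FLCURE

On the whole axis, (3) would give $\|E_i(Z)\|_{\mathbb R}\le\|Z\|_{\mathbb R}$, so CURE does not amplify such errors. A bounded band changes this completely.

**Theorem 1.** *For any sequence of interpolation points and tangential directions, the following statements are equivalent.*

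1. *The data are convergent.*
2. *For every nonzero error system $Z$, we have $\|E_i(Z)\|_\Omega\to\infty$.*

*In particular, convergent data give $\|H-\tilde H_i\|_\Omega\to\infty$ in each of (E1)–(E3) unless $Z=0$.*

*Proof.* Let $\mathcal M=\bigcup_i\mathcal M_i$, and let $\mathcal N$ be its orthogonal complement in $\mathcal H_2(\mathbb C_+)$. Applying (6) to the elements of $\mathcal M$ shows that $\phi\mathcal N\subset\mathcal N$ for every $\phi$ admitted there.

Assume statement 1. We claim that
$$F\in\mathcal K,\quad F_+\in\mathcal N\quad\Longrightarrow\quad F=0. \tag{7}$$
By (5), $[F]$ is orthogonal to $\mathcal M$ on the band. By convergence, it is orthogonal to every system. Thus $F_+$ is orthogonal to $K/(s+t)$ for every real matrix $K$ and every $t>0$. This means that $F$ vanishes on the positive real axis, and (7) follows since $\mathcal D$ is connected.

Suppose that the nondecreasing sequence $\|E_i(Z)\|_\Omega$ is bounded. By (3) and the Riesz representation theorem, there is an $F\in\mathcal K$ such that $\langle G,Z\rangle_{\mathbb R}=\langle G,[F]\rangle_\Omega$ for all $G\in\mathcal M$. By (5), $Z-F_+\in\mathcal N$.

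Take $b$ from Lemma 1 for the eigenvalues of $A_Z$, each listed with twice its algebraic multiplicity. Then $b(Z-F)\in\mathcal K$, and its restriction to $\mathbb C_+$ lies in $\mathcal N$. By (7), $Z=F$ throughout $\mathbb C\setminus j\Omega$. Hence $Z$ has no poles, so $Z=0$.

Conversely, suppose that $v=H-\lim_iH_i$ is nonzero in $L^2(\Omega)$ for some system $H$. The function $F$ in (4) is then nonzero and real on the negative real axis, and $F_+\in\mathcal N$. Choose $\lambda<0$ with $F(\lambda)\ne0$, and put
$$Z(s)=\frac{F(\lambda)}{s-\lambda},\qquad F_1(s)=\frac{F(\lambda)-F(s)}{s-\lambda}\in\mathcal K .$$
Then $Z-F_{1,+}=F_+/(s-\lambda)\in\mathcal N$. By (3) and (5), $\|E_i(Z)\|_\Omega\le\|[F_1]\|_\Omega$ for all $i$, so statement 2 fails. $\blacksquare$

**Remark 1.** For a scalar mode, Theorem 1 is a form of Weyl's limit point and limit circle alternative; see [4] for orthogonal rational functions. The same mechanism makes the forward computation of minimal solutions of recurrences unstable [6]. The proof above needs no recurrence and allows tangential data.

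**Remark 2.** The inexact ROMs represent one fixed linear functional on the nested spaces $\mathcal M_i$. Hence
$$\|\tilde H_i\|_\Omega^2-\|\tilde H_{i-1}\|_\Omega^2=\|\tilde H_i-\tilde H_{i-1}\|_\Omega^2$$
still holds. The rise in the norm of the ROM, which the order selection in [18] reads as progress, continues while the error diverges. In (E1), a computable safeguard is
$$\|E_i(Z)\|_\Omega\le\|C\|_F\|\Delta\|_2\|V_iQ_{i,\Omega}^{-1/2}\|_2,$$
where $\|\cdot\|_F$ is the Frobenius norm.

**Assumption for the rest of the paper.** Step $i$ adds two points $\sigma_{2i-1},\sigma_{2i}$, either both real or mutually conjugate, each with all $m$ directions. Thus $\mathcal M_i$ consists of all strictly proper matrices with denominator $\prod_{k\le2i}(s+\sigma_k)$. For a single input, these are the steps of order two used in [18].

Put
$$U_i(z)=\sum_{k\le2i}g(z,-\sigma_k),$$
and let $b_i$ be the corresponding function from Lemma 1. With $h(z)=\sqrt{(z^2+\omega_1^2)/(z^2+\omega_2^2)}$ and $\operatorname{Re}h>0$, we have
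$$e^{-2U_i(z)}=\prod_{k\le2i}\left|\frac{(z+\sigma_k)\,(h(z)-h(\sigma_k))}{(z-\sigma_k)\,(h(z)+h(\sigma_k))}\right|. \tag{8}$$
Indeed, the product inside the modulus is analytic on $\mathcal D$ and unimodular on the band, and each factor vanishes only at $-\sigma_k$, to second order.

**Theorem 2.** *For an error system $Z=C_Z(sI-A_Z)^{-1}B_Z$, define*
$$Z^{[i]}=C_Z\,b_i(-A_Z)^{-1}(sI-A_Z)^{-1}B_Z .$$
*Then, for every $i$,*
$$\|Z^{[i]}\|_\Omega-\sqrt2\,\|Z\|_\Omega\le\|E_i(Z)\|_\Omega\le2\|Z^{[i]}\|_\Omega .$$

*Proof.* The function $1/b_i$ is bounded and analytic on $\mathbb C_+$. By (5) and (6),
$$\langle(F/b_i)_+,Z\rangle_{\mathbb R}=\langle[F],Z^{[i]}\rangle_\Omega\qquad(F\in\mathcal K). \tag{9}$$
For $G\in\mathcal M_i$, take $F=b_iG$. Part 2 of Lemma 1 and (3) give the upper bound.

For the lower bound, assume $Z\ne0$ and choose $F$ with $[F]=Z^{[i]}/\|Z^{[i]}\|_\Omega$ on the band. Put $f=F/b_i$. By (5), $\|f_+\|_\Omega^2+\|f_-\|_\Omega^2\le1$. The sum $G$ of the principal parts of $f$ belongs to $\mathcal M_i$. Part 3 of Lemma 1 gives $\|G\|_\Omega\le1$ and $f-G\in\mathcal K$. By (9) and (5),
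$$\langle G,Z\rangle_{\mathbb R}=\|Z^{[i]}\|_\Omega-\langle f_+-f_-,Z\rangle_\Omega .$$
Since $\|f_+-f_-\|_\Omega\le\sqrt2$, the result follows from (3). $\blacksquare$

Thus an error in a mode $\lambda$ is amplified by about $e^{U_i(-\lambda)}$. The exact error is governed by the same potential at $\lambda$ itself. That estimate is of classical Walsh type [14], and we prove the form we need for completeness.

**Lemma 2.** *Let $\Gamma\subset\mathbb C_-$ be a contour enclosing the poles of $H$. Then $\|H-H_i\|_\Omega\le c\max_\Gamma e^{-U_i}$. If $H\ne0$ has simple poles $\lambda_k$, then*
$$c'e^{-a_i}\le\|H-H_i\|_\Omega\le c\,e^{-a_i},\qquad a_i=\min_kU_i(\lambda_k).$$
*The constants do not depend on $i$ or on the data.*

*Proof.* For $\lambda\in\mathbb C_-$, apply part 3 of Lemma 1 to $f(z)=b_i(\lambda)/\big(b_i(z)(z-\lambda)\big)$. It shows that the in-band distance from $1/(s-\lambda)$ to the scalar space $\mathcal M_i$ is at most $c|b_i(\lambda)|$, locally uniformly in $\lambda$. If $b_i(\lambda)=0$, this distance is zero. The upper bounds now follow from Cauchy's formula and from the expansion $H=\sum_kR_k/(s-\lambda_k)$.

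For the lower bound, take $b_H$ from Lemma 1 with simple zeros at the $\lambda_k$, adding one further real zero if their number is odd. The function $F=b_Hb_i(H-H_i)$ lies in $\mathcal K$ and satisfies
$$\|[F]\|_\Omega\le2\|H-H_i\|_\Omega,\qquad F(\lambda_k)=b_H'(\lambda_k)\,b_i(\lambda_k)R_k. \tag{10}$$
By (4), $\|F(\lambda_k)\|_2\le c\|[F]\|_\Omega$, which proves the bound. $\blacksquare$

We now measure what inexact FLCURE can achieve when it is stopped at the best possible step. For (E1), define the *attainable accuracy* and its exponent by
$$\mathcal E(\delta)=\sup_{\|\Delta\|_2\le\delta}\ \inf_{i\ge0}\|H-\tilde H_i\|_\Omega,\qquad \alpha(H)=\liminf_{\delta\to0}\frac{\ln\mathcal E(\delta)}{\ln\delta}.$$
Thus $\alpha(H)$ is the fraction of the correct digits of the logarithm that is guaranteed, asymptotically, to reach the ROM.

**Theorem 3.** *Let the data be convergent. Let $H$ be minimally realized and have simple poles $\lambda_k$, not all of which occur among the $-\sigma_l$. Then*
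$$\alpha(H)=\liminf_{i\to\infty}\frac{a_i}{a_i+d_i},\qquad a_i=\min_kU_i(\lambda_k),\quad d_i=\max_kU_i(-\lambda_k).$$

*Proof.* The matrix $A$ is diagonalizable with eigenvalues $\lambda_k$, and $a_i$ is finite. Theorem 2 gives $\|E_i(Z)\|_\Omega\le c\,\delta e^{d_i}$, so $d_i\to\infty$ by Theorem 1. With Lemma 2, we obtain
$$\|H-\tilde H_i\|_\Omega\le c\,(e^{-a_i}+\delta e^{d_i}). \tag{11}$$
The increments of $d_i$ are bounded, because $g(-\lambda_k,\cdot)$ is bounded on $\mathbb C_-$.

Let $\beta>0$ be smaller than the lower limit in the statement. Then $a_i\ge\beta d_i/(1-\beta)$ for large $i$. At the first step with $d_i\ge(1-\beta)\ln(1/\delta)$, both terms in (11) are $O(\delta^\beta)$. Hence $\alpha(H)\ge\beta$. Also $\alpha(H)\ge0$, since $\mathcal E(\delta)\le\|H\|_\Omega$.

For the reverse inequality, take $\Delta=\delta I$, so that $Z=\delta H$. The functions $1/(s-\lambda_k)$ are linearly independent on the band, and hence $\|H^{[i]}\|_\Omega\ge c\,e^{d_i}$. By Theorem 2, $\|E_l(Z)\|_\Omega\ge c\,\delta e^{d_l}$ for large $l$. Use the first term of (3) for $i\le l$ and the second for $i\ge l$. This gives
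$$\mathcal E(\delta)\ge c\min\{e^{-a_l},\ \delta e^{d_l}\}.$$
Choosing $\delta=e^{-a_l-d_l}$ and letting $l\to\infty$ completes the proof. $\blacksquare$

## 4. Robust FLCURE

In this section, we look for one sequence of points that works for every system. The answer involves
$$w(z)=1+2\operatorname{Re}\mathscr F(z),\qquad \gamma(H)=\min_{\lambda\in\operatorname{spec}A}\operatorname{Re}\mathscr F(\lambda)\in\big(0,\tfrac12\big).$$
By the Poisson formula, $w$ is bounded and harmonic on $\mathcal D$, with boundary values $2$ on the left side of $j\Omega$ and $0$ on the right side. Thus $w/2$ is the harmonic measure of the left side. Moreover, $w(-z)=2-w(z)$, and $w=1$ on the rest of the imaginary axis.

### 4.1 Limits on the Attainable Accuracy

We call the data *geometrically convergent* if $\limsup_i\|H-H_i\|_\Omega^{1/i}<1$ for every system. By Lemma 2, cyclically repeated points have this property.

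**Theorem 4.** *Fix convergent data, and consider minimally realized single-input single-output systems with simple poles. The following statements hold.*

1. *For every $\varepsilon>0$, some system of order two has $\alpha(H)<\frac12+\varepsilon$.*
2. *If the data are geometrically convergent, then for every $\varepsilon>0$ some system of order three has $\alpha(H)<\varepsilon$. In addition, some system of order two has $\limsup_i\|H_i\|_{\mathbb R}^{1/i}>1$, even with the exact logarithm.*
3. *If $\alpha(H)\ge\frac12+\gamma(H)$ for all these systems, then equality holds whenever the poles of $H$ avoid a fixed set of planar measure zero.*

*Proof.* Put $t_i=U_i(1)$. The functions $U_i/t_i$ are positive and superharmonic on $\mathbb C\setminus j\Omega$, harmonic on $\mathbb C_+$, and equal to one at $z=1$.

A sequence of positive superharmonic functions on a connected open set either tends to $+\infty$ locally uniformly or has a subsequence converging in $L^1_{\rm loc}$ to a superharmonic function [8, Theorem 4.1.9]. Together with Harnack's theorem, this gives a subsequence $\mathcal I$ along which $U_i/t_i\to u$ almost everywhere, and locally uniformly on $\mathbb C_+$. The limit $u$ is superharmonic and symmetric under conjugation. It is positive because $u(1)=1$.

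Call $\lambda\in\mathbb C_-$ *regular* if it is nonreal and $U_i(\lambda)/t_i\to u(\lambda)<\infty$ along $\mathcal I$. Almost every point is regular. For a system with regular poles, Theorem 3 gives $\alpha(H)<1$ and
$$\frac{\alpha(H)}{1-\alpha(H)}\le\frac{\min_ku(\lambda_k)}{\max_ku(-\lambda_k)}. \tag{12}$$

**1.** Suppose that the statement fails. Applying (12) to the poles $\lambda,\bar\lambda$ gives $u(\lambda)\ge(1+4\varepsilon)u(-\bar\lambda)$ almost everywhere in $\mathbb C_-$.

A segment is not a polar set, so $u(z_0)<\infty$ at some $z_0\in j\mathbb R\setminus j\Omega$. By lower semicontinuity, $u\ge u(z_0)-o(1)$ on discs shrinking to $z_0$. The mean of $u$ over such a disc is therefore at least $(1+2\varepsilon)u(z_0)-o(1)$. This contradicts the mean value inequality for superharmonic functions.

**2.** Apply Lemma 2 to a system with regular poles $\lambda_0,\bar\lambda_0$. Geometric convergence gives $U_i(\lambda_0)\ge c\,i$ for large $i$. Hence there is a $c_0>0$ with $t_i\ge c_0i$ for large $i\in\mathcal I$.

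For $\kappa>0$, let $\pi_\kappa$ be the equilibrium probability measure of the compact set $\{g(\cdot,\infty)\le\kappa\}$. Its Green potential is
$$\int g(\lambda,\mu)\,d\pi_\kappa(\lambda)=\min\{\kappa,\ g(\mu,\infty)\},$$
so $\int U_i\,d\pi_\kappa\le2i\kappa$. The measure has no atoms, and its support is the preimage of an ellipse under $z\mapsto z^2$. By symmetry, half of its mass lies on nonreal points of $\mathbb C_-$. Fatou's lemma therefore gives such a point $\lambda$ with
$$U_i(\lambda)\le5\kappa i\qquad\text{for infinitely many }i\in\mathcal I. \tag{13}$$
For a system with poles $\lambda,\bar\lambda,-1$, we have $a_i\le U_i(\lambda)$ and $d_i\ge t_i$. Thus $\alpha(H)\le5\kappa/c_0$, which can be made arbitrarily small.

For the second assertion, take $5\kappa\le c_0/6$ and $H=1/(s-\lambda)+1/(s-\bar\lambda)$. Put
$$F_i=e^{U_i(\lambda)}\,b_Hb_i\,(H-H_i).$$
By Lemma 2, (10), and (4), these functions are locally uniformly bounded on $\mathbb C\setminus j\Omega$, and $|F_i(\lambda)|=|b_H'(\lambda)|>0$. Montel's theorem and the identity theorem give $\max_{|z-1|\le1/2}|F_i(z)|\ge c$.

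On this disc, Harnack's inequality gives $U_i\ge t_i/3$. Point evaluations there are bounded by the $\mathcal H_2$-norm, so
$$\|H-H_i\|_{\mathbb R}\ge c\,\exp\big(t_i/3-U_i(\lambda)\big)\ge c\,e^{c_0i/6}$$
for all large indices in (13).

**3.** Apply (12) to systems with two regular conjugate pairs of poles. Since $\alpha(H)\ge\frac12$, the number $M=\sup_{\mathbb C_+}u$ is finite, and $u\ge M$ almost everywhere in $\mathbb C_-$.

Let $z_0\in j\mathbb R\setminus j\Omega$. Lower semicontinuity gives $u(z_0)\le M$. The mean value argument of part 1 gives $u(z_0)\ge(M+u(z_0))/2$. Hence $u(z_0)=M$.

The bounded harmonic function $u-Mw$ on $\mathbb C_+$ now has nonnegative lower limits at all boundary points, except possibly the band edges and infinity. Therefore $u\ge Mw$ on $\mathbb C_+$. For regular $\lambda$, the hypothesis and (12) yield
$$u(\lambda)\ge\frac{w(\lambda)}{w(-\lambda)}\,u(-\lambda)\ge Mw(\lambda).$$
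So the superharmonic function $u-Mw$ is nonnegative almost everywhere, and hence everywhere. It vanishes at $z_0$, so $u=Mw$ by the minimum principle. For regular poles, (12) now becomes $\alpha(H)\le\frac12\min_kw(\lambda_k)=\frac12+\gamma(H)$. $\blacksquare$

### 4.2 Selection of Interpolation Data

The last proof indicates what to aim for: the potential $U_i$ should be nearly proportional to $w$. This is achieved by equally spaced points that approach the band slowly.

Put $W=\omega_2-\omega_1$. Choose a nonincreasing sequence with
$$\eta_\ell\to0,\qquad \frac1{4\sqrt\ell}\le\eta_\ell\le\frac14 .$$
The points are generated in sweeps $\ell=1,2,\dots$. In sweep $\ell$, divide $[\omega_1+\eta_\ell W,\ \omega_2-\eta_\ell W]$ into $\ell$ equal cells with midpoints $y_{\ell,k}$, and perform $\ell$ steps with the pairs
$$\eta_\ell^2W\pm jy_{\ell,k},\qquad k=1,\dots,\ell. \tag{14}$$
Define
$$\tau_i=\frac{\pi}{2W}\sum_{k\le2i}\operatorname{Re}\sigma_k .$$
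Each step of sweep $\ell$ increases $\tau_i$ by $\pi\eta_\ell^2$. In particular, $\tau_i\ge\pi i\eta_i^2$.

**Lemma 3.** *For the points (14), we have $\tau_i\to\infty$, and the following statements hold.*

1. *$U_i/\tau_i\le w+o(1)$ uniformly on $\overline{\mathbb C_+}\setminus j\Omega$.*
2. *$U_i/\tau_i\ge w-o(1)$ uniformly on compact subsets of $\mathbb C\setminus j\Omega$.*
3. *$U_i(z)/\tau_i\to w(z)$ at every $z\notin j\Omega$ that is not one of the $-\sigma_k$.*

*Proof.* Sweep $\ell$ adds $T_\ell=\pi\ell\eta_\ell^2\ge\pi/16$ to $\tau_i$, so $\tau_i\to\infty$. Since $\eta_\ell$ is nonincreasing,
$$T_\ell\le\frac2{\ell+1}\sum_{l\le\ell}T_l. \tag{15}$$

Let $J$ be a cell of sweep $\ell$, or its mirror image, with midpoint $y$. Put $\rho=\eta_\ell W$ and $x=\eta_\ell^2W$. The left half-disc with center $jy$ and radius $\rho$ has its diameter on the band. If $z\notin j\Omega$ lies outside this half-disc, then $g(z,\cdot)$ is positive and harmonic in it and vanishes on the diameter. Thus
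$$g(z,\,jy+jre^{j\varphi})=\sum_{n\ge1}\xi_nr^n\sin n\varphi,\qquad 0<r<\rho,\quad0<\varphi<\pi .$$
Positivity and $|\sin n\varphi|\le n\sin\varphi$ imply $|\xi_n|\rho^{n-1}\le n\xi_1$.

We have $x/\rho=\eta_\ell$ and $|J|/\rho\le16\eta_\ell$. For large $\ell$, it follows that $g(z,-x+jy)=\xi_1x(1+O(\eta_\ell))$, and that the inner normal derivative of $g(z,\cdot)$ on $jJ$ is $\xi_1(1+O(\eta_\ell))$. The implied constants are absolute. This derivative is $2\pi$ times the density of harmonic measure. Writing $\operatorname{hm}(z,J)$ for the harmonic measure of the left side of $jJ$, we obtain
$$g(z,-x+jy)=(1+O(\eta_\ell))\frac{2\pi x}{|J|}\operatorname{hm}(z,J)=(1+O(\eta_\ell))\,2T_\ell\operatorname{hm}(z,J).$$

Consequently, sweep $\ell$ adds $(1+O(\eta_\ell))T_\ell\,w_\ell(z)$ to $U_i(z)$, where $w_\ell=2\sum_J\operatorname{hm}(\cdot,J)$. The unions of the cells increase and exhaust $\Omega$ up to finitely many points. Hence $w_\ell\uparrow w$ locally uniformly.

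For all sufficiently large $\ell$, this description is valid on the whole of $\overline{\mathbb C_+}\setminus j\Omega$, and on any given compact subset of $\mathbb C\setminus j\Omega$. The finitely many earlier sweeps contribute a nonnegative function that is bounded on $\overline{\mathbb C_+}$ and finite away from the $-\sigma_k$. By (15), an unfinished sweep contributes $o(\tau_i)$. Summing over the sweeps proves all three statements. $\blacksquare$

### 4.3 Selection of Order

**Theorem 5.** *Use the points (14). Let $H$ be any system, with any pole multiplicities, and put $\gamma=\gamma(H)$. For every $\varepsilon>0$, the following statements hold with constants independent of $i$, $\delta$, and the perturbation.*

1. *In (E1) with $\|\Delta\|_2\le\delta$, including the case $\delta=0$,*
$$\|H-\tilde H_i\|_\Omega\le c\,e^{-(1+2\gamma-\varepsilon)\tau_i}\big(1+\delta e^{2\tau_i}\big),$$
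$$\|H-\tilde H_i\|_{\mathbb R}\le c\,e^{-(2\gamma-\varepsilon)\tau_i}\big(1+\delta e^{2\tau_i}\big).$$
2. *For $0<\delta<1$, stop at the first step with $2\tau_i\ge\ln(1/\delta)$. In (E1) with $\|\Delta\|_2\le\delta$,*
$$\|H-\tilde H_i\|_\Omega\le c\,\delta^{1/2+\gamma-\varepsilon},\qquad \|H-\tilde H_i\|_{\mathbb R}\le c\,\delta^{\gamma-\varepsilon}.$$
*For an arbitrary error system with $\|Z\|_{\mathbb R}\le\delta$, the same rule gives $\|H-\tilde H_i\|_\Omega\le c\,\delta^{1/2-\varepsilon}$.*
3. *We have $\alpha(H)\ge\frac12+\gamma$. Equality holds if $H$ is minimally realized and has simple poles, none of which occurs among the $-\sigma_k$.*

*Moreover, given any positive sequence $\epsilon_i\to0$, the $\eta_\ell$ can be chosen so that every system satisfies $\|H-H_i\|_{\mathbb R}=O(e^{-i\epsilon_i})$.*

*Proof.*

**1.** Let $\Gamma\subset\mathbb C_-$ consist of circles around the eigenvalues of $A$, so small that $w\ge1+2\gamma-\varepsilon/4$ on $\Gamma$. Then $w(-\lambda)\le1-2\gamma+\varepsilon/4$ for $\lambda\in\Gamma$. Lemmas 2 and 3 give
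$$\|H-H_i\|_\Omega\le c\,e^{-(1+2\gamma-\varepsilon/2)\tau_i}.$$
Cauchy's formula and Lemma 3 give
$$\|b_i(-A)^{-1}\|_2\le c\max_{\lambda\in\Gamma}e^{U_i(-\lambda)}\le c\,e^{(1-2\gamma+\varepsilon/2)\tau_i}.$$
Theorem 2 and (3) now yield the in-band bound, with $\varepsilon/2$ in place of $\varepsilon$.

Next apply part 2 of Lemma 1 to $H-\tilde H_i$. Use the list of the $-\sigma_k$, $k\le2i$, together with two copies of the eigenvalues of $A$. On the imaginary axis, the eigenvalues contribute a bounded potential, and Lemma 3 gives $U_i\le(1+o(1))\tau_i$. Hence
$$\|H-\tilde H_i\|_{\mathbb R}\le c\,e^{(1+\varepsilon/2)\tau_i}\|H-\tilde H_i\|_\Omega,$$
which proves the second bound.

**2.** One step increases $2\tau_i$ by at most $\pi/8$. At the stopping step, $1\le\delta e^{2\tau_i}\le e^{\pi/8}$, and the first two bounds follow from part 1. For a general error system, (3), part 2 of Lemma 1, and Lemma 3 give $\|E_i(Z)\|_\Omega\le c\,e^{(1+\varepsilon)\tau_i}\|Z\|_{\mathbb R}$. This gives the last bound.

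**3.** The inequality follows from part 2. The data are convergent by part 1 with $\delta=0$. Under the additional assumptions, Lemma 3 gives $a_i/\tau_i\to1+2\gamma$ and $d_i/\tau_i\to1-2\gamma$. Theorem 3 then gives equality.

For the final assertion, take
$$\eta_\ell=\min\Big\{\tfrac14,\ \max\big(\ell^{-1/2},\ \sup_{l\ge\ell}\epsilon_l^{1/4}\big)\Big\}.$$
Then $\tau_i\ge\pi i\sqrt{\epsilon_i}$ for large $i$. Apply part 1 with $\delta=0$ and $\varepsilon=\gamma$. $\blacksquare$

**Remark 3.** Theorem 4 shows that Theorem 5 is sharp in three respects:

- The common exponent $1/2$ cannot be increased.
- Every subgeometric rate is compatible with this exponent, whereas a geometric rate is not.
- A sequence that matches $\frac12+\gamma(H)$ for all systems cannot exceed it for systems whose poles are simple and avoid a null set.

The procedure is summarized in Algorithm 1.

> **Algorithm 1: Robust FLCURE ($V$-type)**
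>
> *Input:* $(A,B,C)$, the band, the sequence $\eta_\ell$, and an approximation of $\mathscr F(A)$ with error at most $\delta\in(0,1)$.
>
> 1. Set $\tau=0$.
> 2. Take the next pair of points from (14), and let $\ell$ be its sweep.
> 3. Perform one block step of FLCURE with this pair and the approximate logarithm.
> 4. Replace $\tau$ by $\tau+\pi\eta_\ell^2$.
> 5. If $2\tau\ge\ln(1/\delta)$, return the accumulated ROM. Otherwise go to step 2.

### 4.4 Computational Cost

A step of Algorithm 1 costs the same as a block step of FLCURE. The points and the final order $2im$ are known in advance and require no spectral information about $A$.

For $\eta_\ell^2=\min\{1/16,\ 1/\ln(\ell+1)\}$, the inequality $\tau_i\ge\pi i\eta_i^2$ shows that the algorithm stops after $O(\ln(1/\delta)\ln\ln(1/\delta))$ steps. The constants in Theorem 5 depend on the system, and points adapted to a particular system may give a much smaller ROM.

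## 5. Examples

Both examples are single-input single-output and are evaluated in closed form. They are not floating-point experiments.

**Example 1: Low-pass band.** Let $\Omega=[-1,1]$, and let all interpolation points equal $\sigma=12/5$. Let $H$ be a minimal system of any order with simple poles in $[-24/7,-9/40]$, including both endpoints. For a pole $-a$, put $q=\sqrt{a^2+1}-a\in[1/7,4/5]$. Mapping $\mathcal D$ conformally onto the unit disc gives
$$e^{g(-a,-\sigma)}=\frac{5-q}{|5q-1|},\qquad e^{g(a,-\sigma)}=\frac{5+q}{5q+1}.$$
Hence $a_i=2i\ln(7/5)$ and $d_i=2i\ln3$. Table 1 lists the exponents from Theorems 3 and 5.

**Table 1.** Exponent of the attainable accuracy.

| Interpolation points | $\alpha(H)$ |
|---|---|
| Repeated point $12/5$ | $\ln1.4/\ln4.2\approx0.23$ |
| Points (14) | $\frac12+\frac1\pi\arctan\frac7{24}\approx0.59$ |

The divergence appears at small orders. Suppose that all residues are positive and that the term with pole $-24/7$ has in-band norm at least $\|H\|_\Omega/10$. The modal terms have positive inner products, and $b_i$ has constant sign on the positive real axis. Thus $\|H^{[i]}\|_\Omega\ge9^i\|H\|_\Omega/10$.

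For the repeated point and $\Delta=10^{-8}I$, Theorem 2 shows that the relative error is at least $10^{-8}(9^i/10-\sqrt2)$. This exceeds $3$ for the ROM of order $20$, however large the original system is.

**Example 2: Narrow band.** Take $[\omega_1,\omega_2]=[10,11]$, the band of the first example in [18], and let all points equal $1$. An error made only in the first step, as in (E3), can produce $Z=\delta/(s+1)$. Letting $z\to1$ in (8) gives
$$e^{U_i(1)}=\Big(\frac{101\cdot122}{21}\Big)^i\approx587^{\,i}.$$
By Theorem 2, the error after three steps exceeds $2\times10^8\,\|Z\|_\Omega$, although the second and third steps are exact.

## 6. Conclusion

On a bounded band, every choice of data for which FLCURE always converges turns a fixed nonzero error system into divergence. For block data with two points per step, the growth of this error is described by one explicit potential. Among such sequences fixed in advance, the best exponent common to all systems is $1/2$. It is attained by equally spaced points that approach the band slowly, together with a stopping rule based on the sum of their real parts.

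The negative results concern formula (1) with the small matrices evaluated exactly. They do not cover variants that regularize $Q_{i,\Omega}$, change the frequency weight, or recompute the earlier columns at every step. Theorem 4 also does not cover points chosen adaptively from the system.
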